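# Recovery of Wavelet-Sparse Signals and Gradient-Sparse Images with Very Sparse Measurement Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Very sparse measurement matrices are cheap to implement, but images are sparse only after a transform, and the usual guarantees in that setting require the Restricted Isometry Property (RIP), which very sparse matrices lack. This paper proves a substitute. Consider an $m\times N$ matrix with independent symmetric entries in $\{0,\pm1\}$ and on average $d\ge16\ln(2N)$ nonzeros per column. With high probability, every null vector in a given balanced set is the sum of a vector of $\ell_1$ norm $O(\omega\sqrt{\ln N}/d)$ and a vector of $\ell_2$ norm $O(\omega/\sqrt m)$. Here $\omega$ is the Gaussian width of the set plus a radius term. Consequently, basis pursuit recovers all signals with $k$ nonzero Haar coefficients with $m=O(k\ln N)$ and $d=O(\ln N)$. Total variation minimization recovers all square images with $k$ nonzero differences with $m=O(k\ln^{3/2}N)$ and $d=O(\ln^{5/4}N)$. At a fixed measurement rate, $d\gg\ln^2N$ suffices to recover a fixed Haar-sparse signal up to the Gaussian phase transition. With further logarithmic factors, the uniform guarantees hold for every sufficiently good expander after random column sign changes.

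**Keywords:** compressed sensing, sparse measurement matrix, Gaussian width, wavelets, total variation

## 1 Introduction

Compressed sensing reconstructs a signal of length $N$ from $m<N$ linear measurements [2]. A Gaussian matrix can do this without being adapted to the sparsifying transform. The reason is the low $M^*$ estimate [3-4]: its null space meets a symmetric convex body of Gaussian width $w$ only within distance $O(w/\sqrt m)$ of the origin.

Dense matrices are costly in hardware. Yue, Luo and Li [1] therefore proposed a very sparse ternary matrix built from cyclically shifted blocks. They tested it on images with total variation (TV) minimization and concluded that it is universal. Their analysis, however, concerns only signals that are sparse in the standard basis. This leaves a basic question: *when can a very sparse matrix, chosen without reference to the transform, replace a Gaussian matrix?*

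Several lines of work bear on this question. Expander matrices recover signals that are sparse in the standard basis [5]. They can be composed with a known transform, but the measuring device then depends on that transform. The TV guarantees of [6-7] use RIP or Gaussian matrices. Random column signs carry the RIP to other bases [8-9], but RIP of order $k$ requires column weight at least of order $\min(k,N/m)$; see [10]. The embedding theorem of Bourgain, Dirksen and Nelson [11] allows small column weight for incoherent bases, whereas fine-scale wavelets are highly coherent with pixels. Optimal sparse subspace embeddings [12] concern one fixed subspace. Finally, null spaces of very sparse random matrices contain vectors whose energy lies almost entirely on a few coordinates [13]. The Euclidean low $M^*$ estimate is therefore false for them.

This paper shows that the estimate fails only by a term of small $\ell_1$ norm (Theorem 1). Such a term is harmless whenever changing one pixel changes the regularizer by a bounded amount, as it does for wavelets and TV. Theorem 2 obtains the Gaussian constant at fixed measurement rates, and Theorem 3 treats structured matrices. For an arbitrary orthonormal basis, Section 4 gives a sufficient column weight in terms of one explicit parameter. At high compression, the dependence on that parameter is optimal up to one logarithm.

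## 2 Design and Construction of the Sparse Measurement Matrices

Throughout, $N\ge2$ and $\ell=\ln(2N)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. The vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere.

**Definition 1:** A *sparse ternary matrix* of mean column weight $d$ is an $m\times N$ matrix $\Phi$ with independent entries

$$\Phi_{ri}=\begin{cases}+1&\text{with probability }p/2,\\-1&\text{with probability }p/2,\\0&\text{with probability }1-p,\end{cases}\qquad p=d/m.\tag{1}$$

Its rows are denoted by $\phi_r$.

**Definition 2:** A *sign-modulated matrix* is $\Phi=BD$, where $B$ is fixed and $D=\operatorname{diag}(\sigma)$ has independent uniform signs on its diagonal.

**Definition 3:** A binary matrix with $d$ ones per column is a $(K,\theta)$*-expander* if every set $S$ of at most $K$ columns meets at least $(1-\theta)d|S|$ rows.

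For $K\le N/2$, expanders exist with $d=O(\ell/\theta)$ and $m=O(Kd/\theta)$ [5].

Expanders can also be given a cyclic block structure. Replace each one of a $(K,\theta)$-expander by any cyclic shift matrix of a fixed size, and each zero by a zero block. Suppose that a set $S$ of at most $K$ columns has $s_q$ members in block column $q$. It meets at least $\max_{q\sim r}s_q$ rows of block row $r$, where $q\sim r$ means that the block is nonzero. Applying expansion to each set $\{q:s_q\ge j\}$ and summing over $j$ shows that the block matrix is again a $(K,\theta)$-expander.

## 3 Null Space Conditions of the Matrices

### 3.1 Proof Method Based on a Mixed Norm

**Definition 4:** For $s\ge1$, put

$$\|z\|_{(s)}=\max_{\|x\|_\infty\le1,\ \|x\|_2^2\le s}\langle x,z\rangle=\min_{z=y+u}\big(\|y\|_1+\sqrt s\,\|u\|_2\big).\tag{2}$$

This is the classical $K$-functional of $\ell_1$ and $\ell_2$. The two expressions agree by duality, and $\|z\|_{(1)}=\|z\|_2$.

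For a bounded set $T$ and a standard Gaussian vector $g$, write

$$w(T)=\mathrm E\sup_{z\in T}\langle g,z\rangle,\qquad \operatorname{rad}(T)=\sup_{z\in T}\|z\|_2,\qquad\omega(T)=w(T)+\sqrt\ell\operatorname{rad}(T).$$

The set is *balanced* if $aT\subseteq T$ for all $|a|\le1$.

The proofs use symmetrization, contraction, Sudakov's inequality, and the fact that a 1-Lipschitz map does not increase $w$ [14]. Three further known results are needed.

**Lemma 1** (Talagrand; see [15])**:** Let $X$ have independent symmetric coordinates with $\Pr(|X_i|\ge a)\le2e^{-a^2/(4V)}$ for all $a\ge0$. For bounded symmetric $U$, with probability at least $1-2e^{-t}$,
$$\sup_{u\in U}\langle X,u\rangle\le C\sqrt V\big(w(U)+\sqrt t\operatorname{rad}(U)\big).$$

**Lemma 2** (convex distance inequality [16])**:** Let $\mathcal G$ contain at least half of all sign vectors. With probability at least $1-2e^{-t^2}$, a uniform sign vector $\sigma$ has the following property. For every $u$ there is $\sigma'\in\mathcal G$ with $\sum_{i:\sigma_i\ne\sigma_i'}|u_i|\le2t\|u\|_2$.

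**Lemma 3** (Gordon [4])**:** Let $G$ be a standard Gaussian matrix with $n$ rows, and let $U$ be a set of unit vectors. With probability at least $1-e^{-t^2/2}$,
$$\inf_{u\in U}\|Gu\|_2\ge\sqrt{n-1}-w(U)-t.$$

The next lemma adapts Lemma 1 to sparse entries.

**Lemma 4:** Let $\Phi$ follow (1). Fix $v$ with $\|v\|_\infty\le1$, and let $V\ge\max(\ell,p\|v\|_2^2)$. For bounded symmetric $U$, with probability at least $1-5e^{-t}$,

$$\sup_{u\in U}\langle v,\Phi u\rangle\le C\sqrt V\big(w(U)+\sqrt t\operatorname{rad}(U)\big)+t\sup_{u\in U}\|u\|_\infty.\tag{3}$$

*Proof.* The coordinates of $e=\Phi^Tv$ are independent and symmetric. Since $\cosh a-1\le a^2$ on $[-1,1]$, they satisfy $\mathrm E\exp(ae_i)\le\exp(a^2V)$ for $|a|\le1$.

Let $e'$ be $e$ clipped to $[-2V,2V]$. Chernoff's bound shows that Lemma 1 applies to $e'$. Moreover,
$$\mathrm E\exp|e_i-e_i'|\le1+2\exp(-V)\le1+1/N.$$
Hence $\Pr(\|e-e'\|_1>t)\le\exp(1-t)$, and (3) follows. ∎

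### 3.2 Null Space Condition of the Sparse Ternary Matrix

**Theorem 1:** Let $\Phi$ follow (1) with $16\ell\le d\le m\le N$. Let $T$ be a fixed bounded balanced set, and let $\omega\ge\omega(T)$. With probability at least $1-C/N$, every $z\in T$ with $\|\Phi z\|_2\le\sqrt p\,\omega$ can be written as $z=y+u$, where

$$\|y\|_1\le\frac{C\omega\sqrt\ell}{d},\qquad\|u\|_2\le\frac{C\omega}{\sqrt m}.\tag{4}$$

Step 1 of the proof follows the symmetrization proof of the $M^*$ bound in [17], and gives only $1/\sqrt d$ in the first estimate. Steps 2 and 3 improve this to $\sqrt\ell/d$. Giving each row to its largest coordinate is an idea from the expander analysis in [5].

*Proof.* Put
$$s=\max(1,m\ell/d^2),\qquad A=\omega\sqrt{s/m},$$
so that $dA\ge\omega\sqrt\ell$. By (2), it suffices to prove $\|z\|_{(s)}\le CA$. When $s=1$, take $y=0$.

By Chernoff's bound, all column weights lie in $[d/2,2d]$, except with probability at most $2Ne^{-d/8}\le1/N$.

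**Step 1: a first estimate.** Let $x$ attain the maximum defining $\|z\|_{(m/d)}$, with $x_iz_i\ge0$. Independence gives

$$\mathrm E\big[\sin\langle\phi_r,x\rangle\,\langle\phi_r,z\rangle\big]=p\sum_iz_i\sin x_i\prod_{j\ne i}(1-p+p\cos x_j).$$

Each product is at least $1-p\|x\|_2^2/2\ge1/2$, and $\sin a\ge5a/6$ on $[0,1]$. Thus
$$\mathrm E\|\Phi z\|_1\ge\tfrac{5}{12}\,d\,\|z\|_{(m/d)}.$$

By symmetrization and contraction, the $L_\ell$ norm of $\sup_{z\in T}\big|\|\Phi z\|_1-\mathrm E\|\Phi z\|_1\big|$ is at most four times that of $\sup_{z\in T}\langle\mathbf 1,\Phi z\rangle$. Integrating (3) with $V=d\ge\ell$ bounds the latter by $C\sqrt d\,\omega$. Markov's inequality then bounds the supremum by $C\sqrt d\,\omega$, except with probability $e^{-\ell}$.

The vectors in the theorem have $\|\Phi z\|_1\le\sqrt d\,\omega$. They therefore satisfy

$$\|z\|_{(m/d)}\le M:=C_1\omega/\sqrt d.\tag{5}$$

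Let $n=\lfloor m/d\rfloor\ge m/(2d)$, and let $S$ index the $n$ largest magnitudes of $z$. Then

$$\|z_S\|_1\le M,\qquad\|z_{S^c}\|_\infty\le M/n,\qquad\|z_{S^c}\|_2\le M/\sqrt n.\tag{6}$$

The first bound follows by testing (5) with the signs of $z_S$, and it implies the second. If the third failed, testing with $\sqrt n\,z_{S^c}/\|z_{S^c}\|_2$ would contradict (5).

In particular, $\|z_{S^c}\|_{(s)}\le M\sqrt{s/n}\le CA$. It remains to bound $\|z_S\|_{(s)}$.

**Step 2: a test vector for the large coordinates.** A *pattern* of length $J\le n$ consists of distinct indices $i_1,\dots,i_J$ and numbers $x_1,\dots,x_J\in N^{-1}\mathbb Z\cap[-1,1]$. There are at most $e^{2J\ell}$ such patterns.

Given a pattern, assign row $r$ to the first $j$ with $\Phi_{ri_j}\ne0$, and set $v_r=\Phi_{ri_j}x_j$. Set $v_r=0$ on unassigned rows. Let $v^{(j)}$ be the part of $v$ assigned to $1,\dots,j$, and put

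$$X_j=\sum_r|\Phi_{ri_j}|\,|v^{(j-1)}_r|.$$

Conditionally on the earlier columns, $\mathrm Ee^{X_j}\le\exp(2p\|v^{(j-1)}\|_1)$, because $e^a-1\le2a$ on $[0,1]$. By Markov's inequality,

$$\sum_{j\le J}X_j\le2p\sum_{j\le J}\|v^{(j-1)}\|_1+3J\ell\tag{7}$$

fails with probability at most $e^{-3J\ell}$. So (7) holds for all patterns of all lengths, except with probability $1/N$.

Now order $S$ so that $|z_{i_j}|$ is nonincreasing. Choose a maximizer in (2) for $\|z_S\|_{(s)}$ with the same signs and the same ordering. Round its entries toward zero to the grid. This gives a pattern with $\|x\|_2^2\le s$ and
$$\sum_jx_jz_{i_j}\ge\|z_S\|_{(s)}-M/N.$$
Its test vector satisfies
$$\|v\|_\infty\le1,\qquad\|v\|_2^2\le2ds,\qquad\|v\|_1\le2d\sqrt{ns}.$$

By (7), $\sum_{j\le J}X_j\le J\Gamma$ for every $J$, where $\Gamma=4pd\sqrt{ns}+3\ell$. Summation by parts gives
$$\sum_j|z_{i_j}|X_j\le\Gamma M\le C\omega\big(p\sqrt{ms}+\ell/\sqrt d\big)\le CdA.$$

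Let $d_j$ be the weight of column $i_j$. A row assigned before $j$ has $|v_r|\ge|x_j|$. Hence $|(\Phi^Tv)_{i_j}-d_jx_j|\le2X_j$. Since $d_j\ge d/2$ and $M/N\le CA$,

$$\langle v,\Phi z_S\rangle\ge\frac d2\|z_S\|_{(s)}-CdA.\tag{8}$$

**Step 3: interference from the other coordinates.** Fix any pattern of length $n$, with index set $S$, and condition on its columns. This fixes $v$ and leaves the other columns independent.

If $\|v\|_2^2\le2ds$, apply Lemma 4 with $V=2d^2s/m\ge\ell$ and $t=3n\ell$. Take $U$ to be the set of vectors $z_{S^c}$, $z\in T$, that satisfy the last two bounds in (6). Then $w(U)\le\omega$, and

$$\sup_{u\in U}|\langle v,\Phi u\rangle|\le Cd\sqrt{s/m}\,\big(\omega+M\sqrt\ell\big)+3\ell M\le CdA.\tag{9}$$

A union bound over the patterns costs at most $5e^{-n\ell}\le C/N$.

Finally, $\langle v,\Phi z\rangle\le\sqrt{2ds}\,\sqrt p\,\omega=\sqrt2\,dA$. Together with (8) and (9), this gives $\|z_S\|_{(s)}\le CA$. ∎

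### 3.3 The Gaussian Constant at a Fixed Measurement Rate

Let $\Omega$ be an injective matrix with $N$ columns, and put $T_\Omega=\{z:\|\Omega z\|_1\le1\}$. For a cone $\mathcal C$, define its enlargement

$$\mathcal C_\varepsilon=\{u:\ \|u\|_2=1,\ \|\Omega(u-z)\|_1\le\varepsilon\|\Omega z\|_1\text{ for some }z\in\mathcal C\}.$$

**Theorem 2:** For each $\varepsilon\in(0,1)$ there are $C_\varepsilon,c_\varepsilon>0$ with the following property. Let $\kappa$ be the largest $\ell_1$ norm of a column of $\Omega$, and let $\omega=\omega(T_\Omega)$. Suppose that

$$\varepsilon N\le m\le N,\qquad C_\varepsilon(\kappa\omega)^4\le d\le m,\qquad w(\mathcal C_\varepsilon)\le(1-\varepsilon)\sqrt m.$$

Then a matrix following (1) has no nonzero null vector in $\mathcal C$, with probability at least $1-C/N-e^{-c_\varepsilon N}$.

Universality of this kind was proved by Oymak and Tropp [18] under moment bounds that exclude polylogarithmic column weight. The row replacement below follows the method of [19].

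*Proof.* Note that $\kappa\omega\ge\sqrt\ell$, since $T_\Omega$ contains each standard basis vector divided by $\kappa$. Constants $\eta$, $\delta$ and $C_\varepsilon$ will be chosen in that order, depending only on $\varepsilon$.

**Step 1: flat vectors.** Fix $b\in\mathbb R^m$ and a nonempty $U\subseteq\mathcal C_\varepsilon$ whose members satisfy $\|u\|_\infty\le2\delta\sqrt p$. Put $h(a)=\min(|a|,1)$ and

$$F(Q)=\inf_{u\in U}\sum_rh\big((Qu)_r-b_r\big).$$

The claim is that

$$\Pr\big(F(\Phi/\sqrt p)\le\eta^2m/8\big)\le e^{-\eta^4m/32}.\tag{10}$$

First let $G$ be Gaussian. If $F(G)<\eta^2m$, then some $u$ has residuals smaller than $\eta$ on some set of $m-\lfloor\eta m\rfloor$ rows. On these rows, project orthogonally to $b$ and apply Lemma 3 with $t=\varepsilon\sqrt m/2$. For small $\eta$ and large $m$, the event has probability at most
$$\binom m{\lfloor\eta m\rfloor}e^{-\varepsilon^2m/8}\le\tfrac12.$$
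Here $m$ is large because $m\ge C_\varepsilon$. Thus $\mathrm EF(G)\ge\eta^2m/2$.

Take a $\zeta$-net $U_0\subseteq U$ with at most $(3/\zeta)^N$ points. Symmetrization and contraction give
$$\mathrm E\sup_{\|z\|_2\le1}\|\Phi z\|_1/\sqrt p\le m+2\sqrt{mN}\le3N.$$
So replacing $U$ by $U_0$ increases $\mathrm EF(\Phi/\sqrt p)$ by at most $3\zeta N$. It cannot decrease $F(G)$. The soft minimum

$$F_\beta(Q)=-\beta^{-1}\ln\sum_{u\in U_0}\exp\Big(-\beta\sum_rh\big((Qu)_r-b_r\big)\Big)$$

lies below the minimum over $U_0$ by at most $N\ln(3/\zeta)/\beta$. Choose $\zeta$ and then $\beta$ so that each error is at most $\eta^2m/16$.

Now replace the rows by Gaussian rows one at a time. Given the other rows, $F_\beta$ depends on the current row $a$ only through $-\beta^{-1}\ln Y$, where

$$Y=\int e^{-\beta h(\langle a,u\rangle-b_r)}\,d\mu(u)\in[e^{-\beta},1]$$

and $\mu$ is a fixed probability measure on $U_0$.

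Approximate the logarithm uniformly on this interval by a polynomial. Each moment $\mathrm EY^j$ is an average of expectations of bounded Lipschitz functions of $(\langle a,u_1\rangle,\dots,\langle a,u_j\rangle)$. Their Lipschitz constants depend only on $\beta$ and $j$.

For $a=\phi_r/\sqrt p$, this vector is a sum of independent centred vectors of norm at most $2\delta\sqrt j$. Its covariance has trace $j$ and is the same as for a Gaussian row. By Lindeberg's theorem, the difference between the two expectations tends to zero with $\delta$, uniformly in $b_r$ and $u_1,\dots,u_j$.

Choose $\delta$ so that each replacement changes $\mathrm EF_\beta$ by at most $\eta^2/16$. Then $\mathrm EF(\Phi/\sqrt p)\ge\eta^2m/4$. One row changes $F$ by at most 1, so the bounded differences inequality proves (10).

**Step 2: removing the large coordinates.** Assume (5) for $T_\Omega$. Suppose that $z\in\mathcal C\cap\ker\Phi$ has $\|\Omega z\|_1=1$. Put
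$$\lambda=\frac{\delta\sqrt p}{\kappa\sqrt N},\qquad S=\{i:|z_i|>\lambda\}.$$

By (5), $\|z_S\|_1\le M\max(1,\sqrt{p|S|})$. Also $|S|\le\|z_S\|_1/\lambda$. Hence $\|z_S\|_1\le\max(M,M^2p/\lambda)$, which gives

$$\kappa\|z_S\|_1\le\gamma:=\frac{C(\kappa\omega)^2}{\delta\sqrt{\varepsilon d}},\qquad|S|\le\frac{\gamma m}{\delta\sqrt{\varepsilon d}}.$$

Increasing $C_\varepsilon$ makes $\gamma$ as small as desired. Since $d\ge C_\varepsilon\ell^2$, it also gives $|S|\le\gamma m/\ell$.

Take $\gamma\le\varepsilon/2$. Then $\|\Omega z_{S^c}\|_1\ge1/2$, so $\|z_{S^c}\|_2\ge1/(2\kappa\sqrt N)$. The vector $u=z_{S^c}/\|z_{S^c}\|_2$ lies in $\mathcal C_\varepsilon$ and has $\|u\|_\infty\le2\delta\sqrt p$.

The entries of $z_S/\|z_{S^c}\|_2$ are at most $N$ in magnitude. Round them to $N^{-3}\mathbb Z$, obtaining $y$. With $b=-\Phi y/\sqrt p$, we have $\|\Phi u/\sqrt p-b\|_1\le1$.

There are at most $e^{C\gamma m}$ pairs $(S,y)$. For each pair, condition on the columns in $S$ and apply (10) to the flat members of $\mathcal C_\varepsilon$ supported outside $S$. A union bound finishes the proof once $C\gamma\le\eta^4/64$. ∎

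### 3.4 Null Space Condition of the Sign-Modulated Matrix

The next theorem transfers an estimate from the $\ell_1$ ball to any balanced set, using only $N$ random signs. Sorting coordinates into blocks follows Krahmer and Ward [8], but the RIP is not assumed.

**Theorem 3:** Let $s\ge1$ and $0<\rho\le c/\ell$. Suppose that

$$\|z\|_{(s)}\le\rho\big(\|z\|_1+\tau\|Bz\|_2\big)\quad\text{for all }z.\tag{11}$$

For each bounded balanced $T$, with probability at least $1-1/N$,

$$\|z\|_{(s)}\le C\rho\big(\sqrt\ell\,w(T)+\tau\|BDz\|_2\big)\quad\text{for all }z\in T.\tag{12}$$

*Proof.* Let $\varepsilon$ be a small absolute constant and take $c=\varepsilon^3$. Assume $w=w(T)>0$, and put

$$Z=\frac{\rho\sqrt\ell\,w}{\varepsilon^3},\qquad R=\frac Z{\sqrt s},\qquad t=\frac{\varepsilon^2\sqrt s}{\rho\sqrt\ell}.$$

By scaling, it suffices to prove $Z\le C\rho\tau\|BDz\|_2$ for those $z\in T$ with $\|z\|_{(s)}=Z$.

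**Step 1: finitely many tests.** Clip such a $z$ at level $Z/s$ to obtain $u$. Put $y=z-u$, $\tilde x=su/Z$ and $a=\|u\|_2/R$. Then
$$\langle\tilde x,z\rangle=a^2Z+\|y\|_1.$$

If $a>1$, testing with $\tilde x/a$ would give $\|z\|_{(s)}>Z$. Therefore $\|u\|_2\le R$, $\|y\|_1\le Z$, and $y$ has at most $s$ nonzero entries. By (2), $\|y\|_1\ge(1-a)Z$. Thus $\langle\tilde x,z\rangle\ge3Z/4$.

The set $U$ of these vectors $u$ is symmetric and has width at most $w$. Choose an $R/4$-net of $U$ by Sudakov's inequality. For a net point $u_0$ near $u$, let $x$ equal $\operatorname{sgn}y$ on the support of $y$ and $su_0/Z$ elsewhere. Then

$$\|x\|_\infty\le1,\qquad\|x\|_2^2\le2s,\qquad\langle x,z\rangle\ge Z/2.\tag{13}$$

The logarithm of the number of possible $x$ is at most
$$Cw^2/R^2+2s\ell\le C\varepsilon^2t^2\le t^2/2.$$

**Step 2: a dual vector for a fixed test.** Sort the coordinates of $x$ by decreasing magnitude into blocks $I_0,I_1,\dots$ of size $n=\lceil\varepsilon^2s/\rho^2\rceil\ge s$. The last block may be smaller. Put
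$$\nu_j=\rho\max\big(\|x_{I_j}\|_\infty,\ \|x_{I_j}\|_2/\sqrt s\big).$$
For $j\ge1$ we have $\|x_{I_j}\|_\infty^2\le\|x_{I_{j-1}}\|_2^2/n$. Hence $\sum_j\nu_j^2\le5\rho^2$, and $|x_i|\le2\rho/\varepsilon$ outside $I_0$.

The dual form of (11) gives vectors $v_j,e_j$ with

$$B^Tv_j=Dx_{I_j}+e_j,\qquad\|v_j\|_2\le\tau\nu_j,\qquad\|e_j\|_\infty\le\nu_j.$$

Choose them as odd functions of the signs in $I_j$. Put $v=\sum v_j$ and $e=\sum e_j$, and condition on the signs in $I_0$. The summands with $j\ge1$ are independent and symmetric. We claim that

$$\mathrm E\|v\|_2\le C\rho\tau,\qquad\mathrm E\|e\|_\infty\le C\rho\sqrt\ell,\qquad\mathrm E\sup_{u\in U}\langle e,Du\rangle\le C\rho\big(\sqrt nR+\sqrt\ell\,w\big).\tag{14}$$

The first two bounds follow from orthogonality and Hoeffding's inequality. For the third, divide the terms $\langle e_j,Du_{I_l}\rangle$ into four groups.

- Terms with $j=l\ge1$ total at most $\sum_j\nu_j\sqrt n\,\|u_{I_j}\|_2\le3\rho\sqrt nR$.
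- Terms with $l=0$ total at most $R\|e_{I_0}\|_2$, whose mean is at most $3\rho\sqrt nR$.
- Terms with $j=0$ and $l\ge1$ have expected supremum at most $C\rho w$, by contraction.
- The remaining terms sum to $4\,\mathrm E_\Theta\big\langle\sum_{j\in\Theta}e_j,\ \sum_{l\ge1,\,l\notin\Theta}Du_{I_l}\big\rangle$, where $\Theta$ is a uniform subset of the positive block indices. For fixed $\Theta$, the first vector is independent of the signs in the second. Contraction bounds the expected supremum by $Cw\,\mathrm E\|\sum_{j\in\Theta}e_j\|_\infty\le C\rho\sqrt\ell\,w$.

**Step 3: raising the probability.** Let $\mathcal G$ consist of the signs outside $I_0$ for which all three quantities in (14) are at most six times their bounds. By Markov's inequality, $\Pr(\mathcal G)\ge1/2$.

By Lemma 2, except with probability $2e^{-t^2}$, each $u\in U$ has a corresponding $\sigma'\in\mathcal G$ with $\|(D-D')u\|_1\le4tR$. Here $D'$ agrees with $D$ on $I_0$ and with $\sigma'$ elsewhere. Evaluate $v$ and $e$ at these signs. Then $\langle v,BDz\rangle=\langle D'x,Dz\rangle+\langle e,Dz\rangle$, and

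$$\langle D'x,Dz\rangle\ge\langle x,z\rangle-\frac{4\rho}{\varepsilon}(Z+2tR),$$
$$|\langle e,Dz\rangle|\le|\langle e,D'u\rangle|+\|e\|_\infty(Z+4tR).$$

With (13) and (14), these inequalities give

$$\frac Z2\le C\rho\tau\|BDz\|_2+C\rho\big(\sqrt nR+\sqrt\ell\,w\big)+\frac{C\rho\sqrt\ell}{\varepsilon}(Z+tR)\le C\rho\tau\|BDz\|_2+C\varepsilon Z.$$

The last term is absorbed when $\varepsilon$ is small. The union bound over $x$ costs $2e^{-t^2/2}\le1/N$, because $t^2\ge\ell/\varepsilon^2$. ∎

## 4 Performance Analysis for the Matrices

Given $b=\Phi x+e$ with $\|e\|_2\le\eta$, reconstruct by

$$\hat x\in\arg\min\{\|\Omega z\|_1:\ \|\Phi z-b\|_2\le\eta\}.\tag{15}$$

Let $\kappa_k(\Omega)$ be the largest sum of at most $k$ magnitudes from one column of $\Omega$. Let $\sigma_k(a)$ be the $\ell_1$ distance from $a$ to the $k$-sparse vectors.

**Theorem 4:** Let $\Omega$ be a fixed injective matrix with spectral norm at most 3. Let $\omega\ge\max(\omega(T_\Omega),\sqrt\ell)$ and $\kappa\ge\max(1,\kappa_k(\Omega))$. Assume one of the following.

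(a) $\Phi$ follows (1), with $Ck\omega^2\le m\le N$ and $C\kappa\omega\sqrt\ell\le d\le m$. Put $\tau=\sqrt{m/d}/\omega$.

(b) $\Phi=BD$, where $B$ is a $(2K,\theta)$-expander with $\theta\le c/(\kappa\omega\sqrt\ell)$ and $K\ge k/\theta$. Put $\tau=\sqrt m/(2\theta d)$.

Then, with probability at least $1-C/N$, all $x$ and $e$ satisfy

$$\|\Omega(\hat x-x)\|_1\le4\sigma_k(\Omega x)+2\tau\eta.\tag{16}$$

*Proof.* We first show that, for all $z$ and all $|E|\le k$,

$$\|(\Omega z)_E\|_1\le\tfrac14\big(\|\Omega z\|_1+\tau\|\Phi z\|_2\big).\tag{17}$$

For any splitting $z=y+u$, the left side is at most $\kappa\|y\|_1+3\sqrt k\,\|u\|_2$.

*Situation (a).* Scale $z$ so that the bracket in (17) equals 1. Theorem 1 bounds the left side by $C\omega(\kappa\sqrt\ell/d+\sqrt{k/m})$, which is at most $1/4$.

*Situation (b).* By [2, Theorem 13.11], a $(2K,\theta)$-expander with $\theta\le1/8$ satisfies
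$$\|z_S\|_1\le4\theta\|z\|_1+(2/d)\|Bz\|_1\qquad(|S|\le K).$$
The right side is at most $H=4\theta(\|z\|_1+\tau\|Bz\|_2)$. If $S$ indexes the $K$ largest magnitudes, then
$$\|z_{S^c}\|_2^2\le H\|z\|_1/K\le H^2/(4\theta K).$$
So (11) holds with $s=4\theta K\ge4k$ and $\rho=8\theta$. The left side of (17) is at most $2\kappa\|z\|_{(s)}$, and Theorem 3 applied to $T_\Omega$ proves (17).

Now let $z=\hat x-x$, and let $E$ index the $k$ largest magnitudes of $\Omega x$. Minimality gives

$$\|\Omega z\|_1\le2\|(\Omega z)_E\|_1+2\sigma_k(\Omega x).\tag{18}$$

Since $\|\Phi z\|_2\le2\eta$, inequalities (17) and (18) imply (16). ∎

### 4.1 Signals Sparse in an Orthonormal Basis

Let $\Omega=\Psi^T$ with $\Psi$ orthogonal. Then $\omega(T_\Omega)\le3\sqrt\ell$, so Theorem 4(a) applies when

$$m\ge Ck\ell,\qquad d\ge C\big(1+\kappa_k(\Psi^T)\big)\ell.\tag{19}$$

The number of rows has the optimal order when $k\le N^{1-\varepsilon}$ for fixed $\varepsilon>0$ [2].

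For Haar bases in one and two dimensions, summing a geometric series shows that every column of $\Psi^T$ has $\ell_1$ norm at most 3. A constant bound also holds for any wavelet basis in which each coordinate meets $O(1)$ atoms of level $j$, with entries $O(2^{-j/2})$. For these bases, $d=O(\ln N)$ suffices.

Theorem 2 gives the Gaussian constant for the same bases. Fix a signal with coefficient support $E$, $|E|=k$, and signs $\varsigma$. In coefficient coordinates, its descent cone is contained in
$$\mathcal C=\{\alpha:\langle\varsigma,\alpha_E\rangle+\|\alpha_{E^c}\|_1\le0\}.$$
On $\mathcal C_\varepsilon$, the defining expression is at most $\varepsilon'\|\alpha\|_1$, where $\varepsilon'=\varepsilon/(1-\varepsilon)$. Add $t\ge0$ times the nonnegative slack to $\langle g,\alpha\rangle$ and apply Cauchy–Schwarz. This yields

$$w(\mathcal C_\varepsilon)^2\le k\,\mathrm E(|g_1-t|+t\varepsilon')^2+(N-k)\,\mathrm E(|g_1|-t+t\varepsilon')_+^2.$$

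Suppose that $k/N\to\xi\in(0,1)$, $d/\ln^2N\to\infty$, and $d\le m\le N$. Taking $\varepsilon$ small shows that noiseless recovery succeeds with probability tending to 1 whenever

$$\liminf\frac mN>\min_{t\ge0}\big[\xi(1+t^2)+(1-\xi)\,\mathrm E(|g_1|-t)_+^2\big].\tag{20}$$

The right side is exactly the Gaussian phase transition [20].

The factor $\kappa_k$ in (19) cannot be removed.

**Theorem 5:** Let $k$ be a power of two, and let $\Psi=H_k\oplus I_{N-k}$, where $H_k$ is the normalized Hadamard matrix. Thus $\kappa_k(\Psi^T)=\sqrt k$. Let $\Phi$ follow (1), with $d\ge1$ and $N-k\ge Cm^2\ln(2m)$. Then noiseless basis pursuit fails on a fixed signal with $k$ nonzero coefficients, with probability at least $1-d/\sqrt k-e^{-m}$.

*Proof.* For any $v$, symmetry shows that a random column $a$ satisfies $\langle a,v\rangle\ge\|v\|_\infty$ with probability at least $p/4\ge1/(4m)$. Halfspaces in $\mathbb R^m$ have VC dimension $m+1$. By the $\varepsilon$-net theorem [21], the last $N-k$ columns meet all these halfspaces with probability at least $1-e^{-m}$. Their convex hull then contains the unit $\ell_1$ ball.

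Let $x$ be the first standard basis vector, so that $\|\Psi^Tx\|_1=\sqrt k$. There is a $y$ supported on the last $N-k$ coordinates with $\Phi y=\Phi x$ and $\|\Psi^Ty\|_1\le\|\Phi x\|_1$. By Markov's inequality, $\|\Phi x\|_1<\sqrt k$ except with probability $d/\sqrt k$. ∎

### 4.2 Image Signals

Let $N=L^2$, and let $\nabla$ list the differences across the edges of the $L\times L$ grid. TV minimization is (15) with objective $\|\nabla z\|_1$.

Append the row $\mathbf 1^T/L$ to $\nabla$ and call the result $\Omega$. This matrix is injective, has spectral norm at most 3, and has columns of $\ell_1$ norm at most 5.

**Lemma 5:** For this matrix, $\omega(T_\Omega)\le C\ell^{3/4}$.

*Proof.* Suppose first that $z$ has mean zero. Comparing pixels along a column and then a row gives $\|z\|_1\le L\|\nabla z\|_1$. Each end value of a row or column is bounded in magnitude by the mean magnitude on that line plus its variation. The $4L$ end values therefore total at most $6\|\nabla z\|_1$.

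Adding back the constant component, the extension of any $z$ by zero to $\mathbb Z^2$ has total variation at most $7\|\Omega z\|_1$.

Decompose $z$ into level sets, and these into connected components. It follows that $T_\Omega$ lies in seven times the convex hull of the vectors $\pm\mathbf 1_Q/|\partial Q|$. Here $Q$ is a connected subset of the grid, and $\partial Q$ is its edge boundary in $\mathbb Z^2$. These vectors have Euclidean norm at most $1/4$, since $|\partial Q|\ge4\sqrt{|Q|}$.

Ding and Wirth [22] proved that
$$\mathrm E\max_Q\frac{\sum_{i\in Q}g_i}{|\partial Q|}\le C(\ln L)^{3/4},$$
where $Q$ ranges over the connected subsets of $[-L,L]^2\cap\mathbb Z^2$ containing the origin. Apply this with each pixel as the origin and with both signs. By Gaussian concentration, maximizing over the $2N$ choices adds at most $C\sqrt\ell$. ∎

Apply (17) at order $k+1$, always including the appended row in $E$. For TV minimization, (18) then holds with $\sigma_k(\nabla x)$ on the right. Therefore

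$$\|\Omega(\hat x-x)\|_1\le4\sigma_k(\nabla x)+2\tau\eta.\tag{21}$$

In particular, without noise, every image with at most $k$ nonzero differences is recovered exactly. Theorem 2 also applies to TV descent cones once $d\ge C_\varepsilon\ell^3$. Table 1 collects the uniform guarantees.

**Table 1.** Sufficient orders for uniform recovery, with probability at least $1-C/N$

| Signal model | Matrix | Rows $m$ | Column weight $d$ |
|---|---|---|---|
| Haar-sparse | Sparse ternary | $k\ln N$ | $\ln N$ |
| Sparse in a fixed orthonormal basis | Sparse ternary | $k\ln N$ | $(1+\kappa_k)\ln N$ |
| Gradient-sparse square image | Sparse ternary | $k\ln^{3/2}N$ | $\ln^{5/4}N$ |
| Haar-sparse | Sign-modulated expander | $k\ln^4N$ | $\ln^2N$ |
| Gradient-sparse square image | Sign-modulated expander | $k\ln^{19/4}N$ | $\ln^{9/4}N$ |

## 5 Conclusion

Once its mean column weight is at least $16\ln(2N)$, a sparse ternary matrix obeys the Gaussian low $M^*$ estimate up to a radius term and an error of small $\ell_1$ norm. This gives uniform, stable recovery by ordinary basis pursuit and TV minimization, with polylogarithmic column weight and no adaptation of the matrix to the transform. The same conclusion holds, with additional logarithms, for sign-modulated expanders, including expanders built from cyclic shift blocks. Theorem 5 shows that, at high compression, the sparse ternary matrix does not have this property for every basis.

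These results do not certify the particular unmodulated matrix of [1]. Theorem 2 proves only the success side of the phase transition, and a logarithmic gap remains between (19) and Theorem 5.
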